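\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fed}{Definition}[section]
\newtheorem{teo}[fed]{Theorem}
\newtheorem*{teo*}{Theorem}
\newtheorem{lem}[fed]{Lemma}
\newtheorem{cor}[fed]{Corollary}
\newtheorem{pro}[fed]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[fed]{Example}

\def\a{\mathbf a}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\FF{\mathbb F}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\cB{\mathcal B}
\def\cD{\mathcal D}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cR{\mathcal R}
\def\cT{\mathcal T}
\def\cZ{\mathcal Z}
\def\eps{\varepsilon}
\def\la{\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pint}[1]{\langle #1\rangle}

\begin{document}

\title[Local convexity of the frame operator map]{Local convexity of the frame operator map and the frame perturbation problem}
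\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sequences in $\RR^d$ or $\CC^d$ with prescribed squared norms $a_i$ such that $\sum_i a_i\geq(1+\kappa)\,d\max_i a_i$, where $\kappa>0$. We show that a convex combination of frame operators obtained by moving each vector by at most $r$ times its length can itself be obtained by moving each vector by at most $Cr$ times its length. The constant $C$ depends only on $\kappa$, and nothing is assumed about the geometry or the frame bounds of the sequence. For these norms, this solves the frame perturbation problem of Massey and Ruiz with a square root modulus, and it shows that local minimizers of arbitrary real valued convex functions of the frame operator are global. The convexity statement fails when $d\geq2$ and $\sum_i a_i\leq d\max_i a_i$.
\end{abstract}
\maketitle

\section{Introduction}

Let $\FF$ be $\RR$ or $\CC$. The \emph{frame operator} of a sequence $\cF=\{\phi_i\}_{i=1}^m$ in $\FF^d$ is $S^\cF=\sum_i\phi_i\phi_i^*$. The sequence is a \emph{frame} when $S^\cF$ is invertible, and the frame is \emph{tight} when $S^\cF$ is scalar. Fix a non-increasing sequence $\a=(a_i)_{i=1}^m$ of positive numbers with sum $A$, and put
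\[
\cB(\a)=\{\cF:\ \|\phi_i\|^2=a_i\text{ for every }i\},\qquad \cR(\a)=\{S^\cF:\ \cF\in\cB(\a)\}.
\]
Thus $\cR(\a)$ lies in the set $\cT(A)$ of positive semidefinite matrices of trace $A$. We compare $\cF$ with $\cG=\{\psi_i\}_{i=1}^m$ by means of the vector-vector distance and its relative version,
\[
d(\cF,\cG)=\max_i\|\phi_i-\psi_i\|,\qquad \rho(\cF,\cG)=\max_i\frac{\|\phi_i-\psi_i\|}{\sqrt{a_i}}.
\]

Benedetto and Fickus \cite{BF} obtained unit norm tight frames as the local minimizers of $\tr (S^\cF)^2$. General norms were treated in \cite{CFKLT}, where it is shown that $\cB(\a)$ contains a tight frame exactly when the \emph{fundamental inequality} $A\geq da_1$ holds. Massey and Ruiz \cite{MR} studied the potentials $P_f(\cF)=\tr f(S^\cF)$ for convex $f$. To carry their results from frame operators to frames, they posed the following \emph{perturbation problem}. Let $\cF\in\cB(\a)$ and let $S\in\cR(\a)$ be within $\eps$ of $S^\cF$ in operator norm. Must $S$ be the frame operator of some $\cG\in\cB(\a)$ with $d(\cF,\cG)\leq\delta(\eps)$, where $\delta(\eps)\to0$ as $\eps\to0$? They gave a positive answer, without a modulus, at each frame that does not split into two orthogonal parts. These are the regular points of the map $\cF\mapsto S^\cF$.

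Later work clarified the behavior of the \emph{spectrum} of $S^\cF$. Local minimizers of strictly convex potentials $P_f$ are global \cite{MRS,MRiS1}; see also \cite{MNSV}, and \cite{MRiS2} for distances to a fixed operator. Chen and Li \cite{CL} realize an admissible change of size $\eps$ in the spectrum of a self-adjoint matrix, with the diagonal fixed, by a change of size $O(\sqrt\eps)$ in the matrix. Their constant depends on the matrix. Applied to Grammians, such results leave the eigenvectors of the new frame operator undetermined.

Uniform estimates have been sought mainly for equal norms and a scalar target, which is the Paulsen problem. There the sum of the squared displacements was bounded by $O(\eps d^{13/2})$ in \cite{KLLR} and by $O(\eps d^2)$ in \cite{HM}. Mixon, Needham and Shonkwiler \cite{MNS} recently reached the optimal order $\eps d$ over $\CC$, and the same order over $\RR$ is announced in \cite{RL}. The construction of \cite{MNS} also controls each vector when $m\geq2d$. However, it prescribes the added part of the frame operator only up to unitary conjugation, so it does not reach a given non-scalar perturbation.

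In this paper both $\cF$ and $S$ are arbitrary. Our only hypothesis is that the fundamental inequality holds with a margin $\kappa>0$:
\begin{equation}\label{margin}
A\geq(1+\kappa)\,d\,a_1.
\end{equation}
For equal norms this reads $m\geq(1+\kappa)d$. We show that, up to a constant factor in the radius, the map $\cF\mapsto S^\cF$ sends every ball to a convex set. For $S\in\cT(A)$, let $\omega(\cF,S)$ be the least $t\geq0$ for which there are matrices $\sigma_i\in\cT(1)$ with
\begin{equation}\label{sdp}
S=\sum_i a_i\sigma_i,\qquad \pint{\sigma_i\phi_i,\phi_i}\geq(1-t)a_i\quad\text{for every }i.
\end{equation}
This number is the value of a semidefinite program.

\begin{teo*}[A]
For every $\kappa>0$ there is a constant $C$, depending only on $\kappa$, such that the following hold whenever $\a$ satisfies \eqref{margin} and $\cF\in\cB(\a)$.
\begin{itemize}
\item[a)] For every $S\in\cT(A)$,
\[
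\omega(\cF,S)^{1/2}\leq\min\{\rho(\cF,\cG):\ \cG\in\cB(\a),\ S^\cG=S\}\leq C\,\omega(\cF,S)^{1/2}.
\]
\item[b)] For every $r>0$, with $\cG$ ranging over $\cB(\a)$,
\[
\conv\{S^\cG:\ \rho(\cF,\cG)\leq r\}\subseteq\{S^\cG:\ \rho(\cF,\cG)\leq Cr\}.
\]
\end{itemize}
\end{teo*}

Item a) determines the order of the optimal displacement for each individual pair $(\cF,S)$. Item b) may be compared with Polyak's theorem \cite{Po} on the images of small Euclidean balls, which requires a regular point. Here $\cF$ may split into orthogonal parts, be badly conditioned, or fail to span. For the perturbation problem we obtain the following.

\begin{teo*}[B]
Let $\a$ satisfy \eqref{margin}, let $\cF\in\cB(\a)$ and let $S\in\cT(A)$. With $C$ depending only on $\kappa$:
\begin{itemize}
\item[a)] If $S\geq(1-t)S^\cF$ with $0\leq t\leq1$, then $S=S^\cG$ for some $\cG\in\cB(\a)$ with $\rho(\cF,\cG)\leq C\sqrt t$.
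\item[b)] In every case, $S=S^\cG$ for some $\cG\in\cB(\a)$ with
\[
d(\cF,\cG)\leq C\,(a_1/a_m)^{1/2}\,\|S-S^\cF\|^{1/2}.
\]
\end{itemize}
On the other hand, if $2a_1\leq A\leq da_1$, then the perturbation problem has a negative answer at some $\cF\in\cB(\a)$.
\end{teo*}

Hence, provided that $a_1\leq A/2$, the perturbation problem has a positive answer on all of $\cB(\a)$ if and only if the fundamental inequality is strict. We do not treat the case $a_1>A/2$. When $A>da_1$ it also follows that local minimizers are global for every real valued convex function of the frame operator, whether or not it is unitarily invariant. The exponent $1/2$ is optimal, and $C$ must tend to infinity as $\kappa\to0$. The constants given by our proof are very large.

Our approach starts from a sequence whose vectors are slightly too short and whose frame operator is dominated by $S$. We recover a fixed fraction of the missing length of every vector, and iterate. Domination by $S$ is a convex condition. A lower bound on a norm is not, so we linearize it, as in the concave-convex procedure \cite{YR}. Linearizing at the given vectors fails near sequences that split, and we linearize at randomly perturbed vectors instead. The use of random perturbations in this subject goes back to \cite{KLLR}. Here the perturbed vectors serve only as linearization points, so they need not satisfy any constraint.

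The paper is arranged as follows. Section \ref{prelim} fixes the notation. Section \ref{programs} contains two convex programs: the first lengthens a redundant part of the sequence, and the second passes this gain to the other vectors. In Section \ref{lifting} we prove Theorems (A) and (B) and give applications and examples. The linearization points are constructed in the Appendix.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Scalars are identified with multiples of the identity, and all projections are orthogonal. We use the following form of the Schur-Horn theorem.

\begin{teo}[see \cite{AMRS} and {\cite[Section 3]{MR}}]\label{SH}
A matrix $S\in\cT(A)$ belongs to $\cR(\a)$ if and only if its list of eigenvalues majorizes $\a$, the shorter list being completed with zeros.
\end{teo}

In particular $\cR(\a)=\cT(A)$ when $A\geq da_1$, since the $k$ largest eigenvalues of $S\in\cT(A)$ add up to at least $kA/d$.

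For vectors of norm at most one, we measure redundancy by the convex potential
\begin{equation}\label{excess}
E_\kappa(S)=\tr\,(S-(1+\kappa))_+=\max_Q\ \{\tr(QS)-(1+\kappa)\rk Q\},
\end{equation}
where $Q$ runs over the projections. It is non-increasing in $\kappa$, and $1$-Lipschitz in $S$ for the trace norm.

If $u$ is a unit vector and $\hat u,w\in\FF^d$, then $\|u+w-\hat u\|^2\geq0$ gives
\begin{equation}\label{linearize}
\|u+w\|^2\geq1+2\re\pint{w,\hat u}-\|\hat u-u\|^2.
\end{equation}
This is the linearization mentioned above. The dual variable of our programs will be a matrix $Y\geq0$. Given $Y$ and $s\geq0$, let $Q_s$ be its spectral projection for $[0,s]$, and let $P_s=1-Q_s$. Thus $Y=\int_0^\infty P_s\,ds$. We call
\[
c_Y(u,w)=\pint{Y(u+w),u+w}-\pint{Yu,u}
\]
the \emph{cost} of the displacement $w$. It is a convex function of $w$.

\begin{lem}\label{buy}
Let $\delta,q,\beta>0$. Suppose that $\|\hat u-u\|\leq2\delta$ and $\|Q_s\hat u\|\geq q\delta$. Then there is $w$ in the range of $Q_s$ such that
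\[
\pint{w,\hat u}=\beta\delta^2,\qquad\|w\|\leq\frac{\beta\delta}q,\qquad c_Y(u,w)\leq s\delta^2\Big(2\beta+\frac{4\beta}q+\frac{\beta^2}{q^2}\Big).
\]
\end{lem}
\begin{proof}
Take $w=\beta\delta^2Q_s\hat u/\|Q_s\hat u\|^2$. Its cost is
\[
2\pint{Yw,\hat u}+2\re\pint{Yw,u-\hat u}+\pint{Yw,w}\leq2s\beta\delta^2+4s\delta\|w\|+s\|w\|^2.\qedhere
\]
\end{proof}

\section{Two convex programs on frames}\label{programs}

In this section and in the Appendix, $\{v_i\}$ is a finite family in $\FF^d$ with $0<\|v_i\|\leq1$. We write $b_i=\|v_i\|^2$ and $u_i=v_i/\|v_i\|$. For a set of indices $J$ we put
\[
b(J)=\sum_{j\in J}b_j,\qquad S_J=\sum_{j\in J}v_jv_j^*.
\]

\subsection{Lengthening a redundant subfamily}

The linearization points for the first program come from the next lemma, which is proved in the Appendix.

\begin{lem}\label{points1}
For every $0<\eta<1$ there is $\theta>0$ with the following property. Suppose that $B=\sum_ib_i\geq d$, and let $\sigma\in\cT(1)$ and $\delta>0$. Then there are vectors $\hat u_i$ with $\|\hat u_i-u_i\|\leq2\delta$ such that, for every projection $Q$ with $\tr(Q\sigma)\geq1/2$,
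\[
b(\{i:\ \|Q\hat u_i\|\leq\theta\delta\})\leq\rk(1-Q)+\eta B.
\]
\end{lem}

\begin{pro}\label{stage1}
Given $0<\kappa\leq1$ and $M\geq1$, there are $L\geq M$ and $\delta_0>0$ with the following property. Suppose that $B=\sum_ib_i\geq(1+\kappa)d$, that $0<\delta\leq\delta_0$, and that $R\geq0$ satisfies $\tr R\geq L\delta^2B$. Then there are vectors $z_i$ and a set of indices $J$ such that:
\begin{enumerate}
\item $\sum_iz_iz_i^*\leq\sum_iv_iv_i^*+R$, and $\|z_i-v_i\|\leq L\delta\|v_i\|$ for every $i$;
\item $\|z_i\|^2\geq(1-4\delta^2)b_i$ for every $i$, and $\|z_j\|^2\geq(1+M\delta^2)b_j$ for $j\in J$;
\item $E_{\kappa/2}(S_J)\geq\kappa B/8$.
\end{enumerate}
\end{pro}
\begin{proof}
Let $\eta=\kappa/32$ and $N=\lceil1/\eta\rceil$, and take $\theta$ from Lemma \ref{points1}. Define
\[
\beta_0=\frac{2(M+4)}\eta,\qquad s_k=\Big(2\beta_k+\frac{4\beta_k}\theta+\frac{\beta_k^2}{\theta^2}\Big)^{-1},\qquad\beta_{k+1}=\frac4{\eta s_k}.
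\]
The $\beta_k$ increase and the $s_k$ decrease. Put $L=2/s_N$, so that $L\geq M$ and $L\geq1+\beta_N/\theta$. By a compactness argument we may assume that $R$ is invertible. Let $\hat u_i$ be given by Lemma \ref{points1} for $\sigma=R/\tr R$, and consider the compact convex sets
\[
\cD_i=\{(w,r)\in\FF^d\times[0,1]:\ \|w\|\leq L\delta,\ \ \re\pint{w,\hat u_i}\geq(M+4)\delta^2r\}.
\]
Choose $(w_i,r_i)\in\cD_i$ that maximize $\delta^2\sum_ib_ir_i$ under the convex constraint
\[
\sum_ib_i(u_i+w_i)(u_i+w_i)^*\leq S+R,\qquad\text{where }S=\sum_iv_iv_i^*.
\]
Let $z_i=\sqrt{b_i}(u_i+w_i)$. Item (1) holds. By \eqref{linearize}, item (2) holds for any set $J$ on which $r_j\geq1/2$.

The constraint is strict when all $(w_i,r_i)=(0,0)$, so there is a Lagrange multiplier $Y\geq0$. This means that $(w_i,r_i)$ maximizes the function $\delta^2r-c_Y(u_i,w)$ on $\cD_i$, with a maximum value $\pi_i\geq0$, and that $\sum_ib_ic_Y(u_i,w_i)=\tr(YR)$. Therefore
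\begin{equation}\label{budget}
\tr(YR)+\sum_ib_i\pi_i=\delta^2\sum_ib_ir_i\leq\delta^2B.
\end{equation}
Since $\tr S=B$, there is $0\leq k<N$ such that, with $s=s_{k+1}$,
\begin{equation}\label{gap}
\tr\big((P_s-P_{s_k})S\big)\leq\eta B.
\end{equation}
By \eqref{budget}, $\tr(P_s\sigma)\leq1/(sL)\leq1/2$. Define
\[
J=\{j:\ \|Q_s\hat u_j\|>\theta\delta\ \text{ and }\ \pi_j\leq\delta^2/\eta\}.
\]
Lemma \ref{points1} and \eqref{budget} give $b(J)\geq B-\rk P_s-2\eta B$.

\medskip
\textbf{Claim:} If $j\in J$, then $r_j\geq1/2$ and $\|P_{s_k}u_j\|^2\leq\eta$.
\medskip

Suppose that $r_j<1/2$. Let $w$ be given by Lemma \ref{buy} with $q=\theta$ and $\beta=\beta_0$. Its cost is at most $\delta^2$. With $\eps=\eta/4$, the pair
\[
\big((1-\eps)w_j+\eps w,\ (1-\eps)r_j+\tfrac12\big)
\]
belongs to $\cD_j$. By convexity of the cost, its value is at least $(1-\eps)\pi_j+\delta^2/2-\eps\delta^2$. This exceeds $\pi_j$, because $\eps\pi_j\leq\delta^2/4$, and we have a contradiction.

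Suppose now that $\|P_{s_k}u_j\|^2>\eta$. Put $\tau=\beta_{k+1}/2$ and
\[
w'=-\tau\delta^2P_{s_k}u_j/\|P_{s_k}u_j\|^2.
\]
If $\delta_0$ is small in terms of $\kappa$ and $M$, then
\[
\|w'\|\leq\delta,\qquad\re\pint{w',\hat u_j}\geq-2\tau\delta^2,\qquad c_Y(u_j,w')\leq-s_k\tau\delta^2=-2\delta^2/\eta.
\]
Let $w''$ be given by Lemma \ref{buy} with $q=\theta$ and $\beta=2\tau$. Its cost is at most $\delta^2$. The two displacements lie in orthogonal spectral subspaces of $Y$, so their costs add. Hence $(w'+w'',0)\in\cD_j$ has value at least $(2/\eta-1)\delta^2>\pi_j$. This contradiction proves the claim.

From the claim and \eqref{gap} we get $\tr(Q_sS_J)\geq b(J)-2\eta B$. Now \eqref{excess} gives
\begin{align*}
E_{\kappa/2}(S_J)&\geq B-4\eta B-\rk P_s-(1+\kappa/2)\rk Q_s\\
&\geq B-(1+\kappa/2)d-4\eta B\geq\kappa B/8.\qedhere
\end{align*}
\end{proof}

\subsection{Passing the gain to the other vectors}

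Fix $0<\kappa\leq1$, and now put
\begin{equation}\label{constants}
\eta=\kappa/100,\qquad D=5/\eta,\qquad\theta=\eta/4.
\end{equation}
We consider two disjoint sets of indices $I$ and $J$ such that
\begin{equation}\label{donors}
B:=b(J)>0,\qquad E_\kappa(S_J)\geq\kappa B,\qquad b(I)\leq\max(1,\alpha B).
\end{equation}
The constant $\alpha$ is given by the next lemma, which is also proved in the Appendix.

\begin{lem}\label{points2}
There is $\alpha=\alpha(\kappa)>0$ such that, if \eqref{donors} holds and $0<\delta\leq\eta/2$, there are vectors $\hat u_i$, $i\in I$, with $\|\hat u_i-u_i\|\leq(1+2\eta)\delta$ and with the following property. Let $P\leq P'$ be projections, and let $I'\subseteq I$ satisfy
\[
\|(1-P)\hat u_i\|\leq D\delta\quad\text{and}\quad\|(1-P')\hat u_i\|\leq\theta\delta\qquad\text{for every }i\in I'.
\]
Then at least one of the following inequalities holds:
\[
\sum_{j\in J}b_j\min(\|Pu_j\|^2,D^2\delta^2)\geq(1+9\eta)\,\delta^2\,b(I'),\qquad\tr(P'S_J)\geq\frac{\eta^2}{D^2}\,b(I').
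\]
\end{lem}

It matters that $1+9\eta>1$, since we lose about $\delta^2$ when we use \eqref{linearize}.

\begin{pro}\label{stage2}
There are $L,\delta_0>0$, depending only on $\kappa$, such that if \eqref{donors} holds and $0<\delta\leq\delta_0$, then there are vectors $z_i$, $i\in I\cup J$, satisfying:
\begin{enumerate}
\item $\sum_iz_iz_i^*\leq S_{I\cup J}$, and $\|z_i-v_i\|\leq L\delta\|v_i\|$ for every $i$;
\item $\|z_i\|^2\geq(1+\eta\delta^2)b_i$ for $i\in I$, and $\|z_j\|^2\geq(1-2L\delta^2)b_j$ for $j\in J$.
\end{enumerate}
\end{pro}
\begin{proof}
Put $\beta=(1+6\eta)/2$, $M=7/\theta^2$, $\ell=2MD^2/\eta^2$ and $L=\ell+D^2$. Choose $\delta_0\leq\eta/2$ with $\ell\delta_0^2\leq\eta$ and $D\delta_0\leq1/2$. Take $\hat u_i$ from Lemma \ref{points2}, and define
\begin{align*}
\cD_i&=\{w:\ \|w\|\leq L\delta,\ \ \re\pint{w,\hat u_i}\geq\beta\delta^2\}&&(i\in I),\\
\cD_j&=\{w:\ \|w\|\leq L\delta,\ \ \re\pint{w,u_j}\geq-L\delta^2\}&&(j\in J).
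\end{align*}
For any choice of $w_i\in\cD_i$, the vectors $z_i=\sqrt{b_i}(u_i+w_i)$ satisfy item (2), by \eqref{linearize} and because $(1+2\eta)^2\leq1+5\eta$. The self-adjoint matrices that dominate $\sum_iz_iz_i^*$ for some such choice form a closed convex set, which is stable under adding positive matrices. We must show that it contains $S_{I\cup J}$. By separation, it suffices to find, for each $Y\geq0$, vectors $w_i\in\cD_i$ with
\begin{equation}\label{goal}
\sum_{i\in I\cup J}b_i\,c_Y(u_i,w_i)\leq0.
\end{equation}

For $i\in I$, let $p_i$ be the least $s\geq0$ such that $\|Q_s\hat u_i\|\geq D\delta$ or $\|Q_{s/M}\hat u_i\|\geq\theta\delta$. In either case Lemma \ref{buy} provides $w_i\in\cD_i$ of cost at most $(1+7\eta)\delta^2p_i$. Writing $I_s=\{i\in I:\ p_i>s\}$, we obtain
\begin{equation}\label{costI}
\sum_{i\in I}b_i\,c_Y(u_i,w_i)\leq(1+7\eta)\,\delta^2\int_0^\infty b(I_s)\,ds.
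\end{equation}

For $j\in J$, choose a function $\chi$ with values in $[0,1]$ and $\chi(0)=0$ such that
\[
\pint{P_s\chi(Y)u_j,u_j}=\min(\|P_su_j\|^2,D^2\delta^2)\qquad\text{for all }s\geq0.
\]
Such a function is found by going through the positive eigenvalues of $Y$ from the top and selecting spectral mass of $u_j$, up to a total of $D^2\delta^2$. Let $f=\sqrt{(1-\ell\delta^2)(1-\chi)}$ and $w_j=f(Y)u_j-u_j$. Since
\[
(1-f)^2\leq1-f\leq1-f^2=\ell\delta^2+(1-\ell\delta^2)\chi,
\]
we have $\|w_j\|^2\leq-\pint{w_j,u_j}\leq L\delta^2$, so $w_j\in\cD_j$. The cost of $w_j$ equals $-\pint{Y(1-f^2)(Y)u_j,u_j}$. Using $Y=\int_0^\infty P_s\,ds=M^{-1}\int_0^\infty P_{s/M}\,ds$, we see that $-\sum_{j\in J}b_jc_Y(u_j,w_j)$ is at least
\[
\int_0^\infty\Big[(1-\eta)\sum_{j\in J}b_j\min(\|P_su_j\|^2,D^2\delta^2)+\frac{2D^2\delta^2}{\eta^2}\tr(P_{s/M}S_J)\Big]\,ds.
\]
Apply Lemma \ref{points2} with $P=P_s$, $P'=P_{s/M}$ and $I'=I_s$. It shows that the integrand is at least $(1+7\eta)\delta^2b(I_s)$. Together with \eqref{costI}, this proves \eqref{goal}.
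\end{proof}

\section{Lifting perturbations of the frame operator}\label{lifting}

We now combine the two programs. The result says that a positive perturbation of the frame operator can be absorbed by lengthening the vectors in a prescribed way.

\begin{teo}\label{completion}
Let $\a$ satisfy \eqref{margin}, let $S\in\cT(A)$ and let $0\leq t\leq1$. Suppose that
\[
\sum_iv_iv_i^*\leq S\qquad\text{and}\qquad(1-t)a_i\leq\|v_i\|^2\leq a_i\quad\text{for every }i.
\]
Then there is $\cG=\{\psi_i\}_{i=1}^m\in\cB(\a)$ with $S^\cG=S$ and $\|\psi_i-v_i\|\leq C\sqrt{ta_i}$ for every $i$, where $C$ depends only on $\kappa$.
\end{teo}
\begin{proof}
We may assume that $a_1=1$, $\kappa\leq1$ and $t>0$. All constants below depend only on $\kappa$. We may also assume that $t\leq t_0$ for a small constant $t_0$, since otherwise any $\cG$ given by Theorem \ref{SH} will do. Shortening a vector decreases the frame operator, so we may further assume that $\|v_i\|^2=(1-t)a_i$.

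\medskip
\textbf{Claim:} There are constants $0<c<1$ and $C_1$, and vectors $z_i$, such that
\[
\sum_iz_iz_i^*\leq S,\qquad\|z_i\|^2=(1-(1-c)t)a_i,\qquad\|z_i-v_i\|\leq C_1\sqrt{ta_i}.
\]

The theorem follows by applying the claim successively with $t_k=(1-c)^kt$, $k=0,1,\dots$, in place of $t$. The displacements form a geometric series, so the sequences converge to some $\cG\in\cB(\a)$ at the required distance. Since $S^\cG\leq S$ and the traces agree, $S^\cG=S$.

To prove the claim, put $\kappa_2=\kappa/32$, and let $\eta,\alpha,L_2$ be the constants of Proposition \ref{stage2} for $\kappa_2$. Put
\[
n=\lceil1+2/(\alpha\kappa_2)\rceil,\qquad\zeta=6/\eta,\qquad M=2nL_2\zeta+2.
\]
Let $L_1\geq M$ be the constant of Proposition \ref{stage1} for $\kappa/2$ and $M$, and let $\delta=\sqrt{t/L_1}$. We shall apply the first proposition once and the second at most $n$ times. After each application we shorten the new vectors so that the lower bound in item (2) that applies to each of them becomes an equality. Each step, including the shortening, moves the $i$-th vector by at most a constant times $\delta\sqrt{a_i}$.

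For small $t_0$ we have $(1-t)A\geq(1+\kappa/2)d$. The matrix $R=S-\sum_iv_iv_i^*$ has trace $tA$, so Proposition \ref{stage1} applies. It multiplies the squared norms by $1+M\delta^2$ on a set $J$ and by $1-4\delta^2$ off $J$, and
\[
E_{\kappa/4}\Big(\sum_{j\in J}v_jv_j^*\Big)\geq\kappa(1-t)A/16.
\]
During the whole process the frame operator of the subfamily indexed by $J$ changes by $O(\delta A)$ in trace norm. For small $t_0$, its potential $E_{\kappa_2}$, and hence also its trace, therefore stays at least $\kappa_2A$.

Split the complement of $J$ into as few sets $I$ as possible, subject to $\sum_{i\in I}a_i\leq\max(1,\alpha\kappa_2A)$. All but at most one of these sets use more than half of this allowance, so there are at most $n$ of them. Apply Proposition \ref{stage2}, with parameter $\sqrt\zeta\,\delta$, to each pair $(I,J)$ in turn, leaving the remaining vectors fixed. The squared norms never exceed $(1+M\delta^2)(1-t)a_i\leq a_i$. Thus at every step the vectors have norm at most one, $\kappa_2A\leq B\leq A$, and \eqref{donors} holds for $\kappa_2$.

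At the end, the original squared norms have been multiplied by $(1-4\delta^2)(1+6\delta^2)$ off $J$, and by at least $(1+M\delta^2)(1-2nL_2\zeta\delta^2)$ on $J$. For small $t_0$ both factors are at least $1+t/L_1$. A last shortening gives the claim with $c=1/(2L_1)$.
\end{proof}

\begin{proof}[Proof of Theorem (A)]
Let $u_i=\phi_i/\sqrt{a_i}$. For $\cG\in\cB(\a)$, the matrices $\sigma_i=\psi_i\psi_i^*/a_i$ satisfy $1-\pint{\sigma_iu_i,u_i}\leq\rho(\cF,\cG)^2$, since the left side is the squared distance from $u_i$ to the line through $\psi_i$. This proves the first inequality in a).

For the second, let $t=\omega(\cF,S)$ and let $\sigma_i$ be as in \eqref{sdp}. If $t=1$ we use Theorem \ref{SH} and $\rho\leq2$. Otherwise put $y_i=\sigma_iu_i/\pint{\sigma_iu_i,u_i}^{1/2}$. The Cauchy-Schwarz inequality gives $y_iy_i^*\leq\sigma_i$, so $\|y_i\|\leq1$. Also $\pint{y_i,u_i}\geq\sqrt{1-t}$. Hence $\|y_i\|^2\geq1-t$ and $\|y_i-u_i\|^2\leq2t$, and we apply Theorem \ref{completion} to $v_i=\sqrt{a_i}\,y_i$.

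Item b) follows from a), because $\omega(\cF,\cdot)$ is convex.
\end{proof}

\begin{proof}[Proof of Theorem (B)]
For a), apply Theorem \ref{completion} to $v_i=\sqrt{1-t}\,\phi_i$.

For b), let $\eps=\|S-S^\cF\|>0$, $T=S^{1/2}(S+\eps)^{-1/2}$ and $v_i=T\phi_i$. From $S^\cF\leq S+\eps$ we get $\sum_iv_iv_i^*\leq S$ and $\pint{(S+\eps)^{-1}\phi_i,\phi_i}\leq1$. Since $(1-T)^2\leq1-T^2=\eps(S+\eps)^{-1}$, it follows that
\[
\|\phi_i-v_i\|^2\leq a_i-\|v_i\|^2\leq\eps.
\]
Now apply Theorem \ref{completion} with $t=\min(1,\eps/a_m)$.

For the last assertion, assume that $a_1=1$ and $2\leq A\leq d$. Consider the list $(1,\dots,1,x,0,\dots,0)$ of length $d-1$ and sum $A-1$, where $0\leq x\leq1$. Its first entry is $1$, and it majorizes $(a_2,\dots,a_m)$. By Theorem \ref{SH} there is $\cF\in\cB(\a)$ with $\phi_1=e_1$ such that $S^\cF\leq1$ is diagonal and its first two entries equal $1$. For $0<t<1$ let
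\begin{equation}\label{St}
S_t=S^\cF+t(e_2e_2^*-e_1e_1^*).
\end{equation}
Its spectrum majorizes that of $S^\cF$, so $S_t\in\cR(\a)$. If $\cG\in\cB(\a)$ and $S^\cG=S_t$, then
\[
1=\|\psi_1\|^4\leq\pint{S_t\psi_1,\psi_1}\leq1+t\big(|\pint{\psi_1,e_2}|^2-|\pint{\psi_1,e_1}|^2\big).
\]
Thus $|\pint{\psi_1,e_1}|^2\leq1/2$ and $d(\cF,\cG)^2\geq2-\sqrt2$, however small $t$ is.
\end{proof}

\subsection{Applications and examples}

It is pointed out in \cite[Lemma 3]{MNSV} that a convex function composed with an open map has no spurious local minimizers. Theorem (B) gives a quantitative statement of this kind for the frame operator itself.

\begin{cor}\label{convex}
Let $\a$ satisfy \eqref{margin}, and let $\Phi:\cT(A)\to\RR\cup\{+\infty\}$ be convex. Given $\cF\in\cB(\a)$, $S\in\cT(A)$ and $0<t<1$, there is $\cG\in\cB(\a)$ with
\[
\rho(\cF,\cG)\leq C\sqrt t,\qquad\Phi(S^\cG)\leq(1-t)\,\Phi(S^\cF)+t\,\Phi(S),
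\]
where $C$ depends only on $\kappa$. In particular, if $A>da_1$, every local minimizer of $\cF\mapsto\Phi(S^\cF)$ on $\cB(\a)$ at which $\Phi$ is finite is a global minimizer.
\end{cor}
\begin{proof}
Apply item a) of Theorem (B) to $(1-t)S^\cF+tS$.
\end{proof}

This covers, for instance, the weighted reconstruction errors $\tr(W(S^\cF)^{-1})$ with $W>0$ and the distance from $S^\cF$ to a convex set in any norm. It also covers the potentials $P_f$ of the compound geometrically uniform frames $\mathsf G\cdot\cF$, for any finite group $\mathsf G$ of unitaries, because $S^{\mathsf G\cdot\cF}$ is linear in $S^\cF$.

Cahill and Casazza \cite[Section 5]{CC} asked for versions of the Paulsen problem with general norms and a general frame operator. Under \eqref{margin} we have the following one, which does not depend on the condition number of the target.

\begin{cor}
Let $\a$ satisfy \eqref{margin}, let $S\in\cT(A)$ and let $0<\eps\leq1/2$. Suppose that $\cF=\{\phi_i\}_{i=1}^m$ satisfies $S^\cF\leq(1+\eps)S$ and $|\,\|\phi_i\|^2-a_i|\leq\eps a_i$ for every $i$. Then there is $\cG\in\cB(\a)$ with $S^\cG=S$ and $\|\psi_i-\phi_i\|\leq C\sqrt{\eps a_i}$ for every $i$, where $C$ depends only on $\kappa$.
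\end{cor}
\begin{proof}
Apply Theorem \ref{completion} to $v_i=\phi_i/\sqrt{1+\eps}$ with $t=2\eps$.
\end{proof}

\begin{exa}[The threshold]
If $d\geq2$ and $A\leq da_1$, then item b) of Theorem (A) fails for every $C$. When $A<da_1$, the set $\cR(\a)$ is unitarily invariant and contains no scalar matrix, so it is not convex and the inclusion fails for $r=2$. When $A=da_1$, normalize $a_1=1$ and take $\cF$ and $S_t$ as in \eqref{St}. Then $S_t$ is the average of the frame operators obtained by replacing $\phi_1$ with $\sqrt{1-t}\,e_1\pm\sqrt t\,e_2$. We have seen that it cannot be realized near $\cF$.
\end{exa}

\begin{exa}[The exponent and the constant]
Let $d=2$, $a_1=1$ and $A=2(1+\kappa)$. Let $\phi_1=e_1$, and let the other vectors be multiples of $e_2$. The matrix $S=\diag(1-t,1+2\kappa+t)$ satisfies $S\geq(1-t)S^\cF$ and $\|S-S^\cF\|=t$. If $\cG\in\cB(\a)$ and $S^\cG=S$, then $\pint{S\psi_1,\psi_1}\geq1$, that is,
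\[
|\pint{\psi_1,e_2}|^2\geq\frac t{2\kappa+2t}.
\]
So the exponent $1/2$ in Theorem (B) cannot be improved, and the constant in item a) is at least $(2\kappa)^{-1/2}$.
\end{exa}

\section{APPENDIX: A probabilistic choice of the linearization points}

We keep the notation of Section \ref{programs}. For a set of indices $F$, let $U_F$, $\hat U_F$ and $V_F$ be the matrices with columns $u_i$, $\hat u_i$ and $v_i$, $i\in F$. The number of vectors is not controlled by their total weight, so we use weighted union bounds. Put $b^F=\prod_{i\in F}b_i$. Since $b_i\leq1$, choosing the elements of $F$ one at a time gives
\begin{equation}\label{subsets}
\frac{(b(I)-k+1)_+^k}{k!}\leq\sum_{F\subseteq I,\ |F|=k}b^F\leq\frac{b(I)^k}{k!}.
\end{equation}

We need two standard tools.

\emph{Restricted invertibility} \cite{BT}. For each $\nu>0$ there is $c>0$ such that every projection on $\FF^k$ of rank at least $\nu k$ has a principal submatrix of order at least $ck$ whose eigenvalues are all at least $c$. This is the Bourgain-Tzafriri theorem, applied to the columns of squared norm at least $\nu/2$. For both fields it also follows from the paving theorem of \cite{MSS}.

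\emph{Gaussian concentration} \cite{Le,Ma}. Let $\gamma$ be a standard Gaussian vector in a finite dimensional Hilbert space over $\FF$, normalized by $\EE\gamma\gamma^*=1$. A $1$-Lipschitz function $f$ of $\gamma$ has variance at most one and satisfies $\PP(f\geq\EE f+s)\leq e^{-s^2/2}$. If two sets are at distance at least $s$, the product of their probabilities is at most $e^{-s^2/4}$.

\begin{proof}[Proof of Lemma \ref{points1}]
Let $\hat u_i=u_i+\delta g_i$, where the $g_i$ are independent centered Gaussian vectors with covariance $\sigma$, each conditioned on $\|g_i\|\leq2$. This event has probability at least $3/4$. Call a projection $Q$ \emph{admissible} if $\tr(Q\sigma)\geq1/2$. For a fixed admissible $Q$, let $\la_j$ be the eigenvalues of $Q\sigma Q$. A Gaussian integration gives, for every $\eps>0$,
\[
\EE\exp\Big(-\frac{\|Q\hat u_i\|^2}{\eps^2\delta^2}\Big)\leq\frac43\prod_j\Big(1+\frac{\la_j}{\eps^2}\Big)^{-1/2}\leq2\eps.
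\]
Hence, for any set $F_2$ of $l$ indices,
\begin{equation}\label{smallball}
\PP\big(\|Q\hat U_{F_2}\|_2\leq\eps\delta\sqrt l\,\big)\leq(6\eps)^l.
\end{equation}
Let $c$ be the restricted invertibility constant for $\nu=\eta/6$. Choose $\eps$ with $(6\eps)^c\leq\eta/12$, and put $\theta=c\eps/2$.

Call a set $F$ of $k$ indices \emph{bad} if it has a partition $F_1\cup F_2$, with $l=|F_2|\geq ck$, for which the following two conditions hold:
\begin{itemize}
\item some admissible $Q'$ satisfies $\|Q'\hat U_{F_1}\|_2\leq\theta\delta\sqrt k$;
\item every such $Q'$ also satisfies $\|Q'\hat U_{F_2}\|_2\leq\eps\delta\sqrt l$.
\end{itemize}
Condition on the vectors indexed by $F_1$, fix one such $Q'$, and use \eqref{smallball}. Summing over the partitions, we get
\[
\PP(F\text{ is bad})\leq2^k(6\eps)^{ck}\leq(\eta/6)^k.
\]
Let $W_k$ be the sum of $b^F$ over the bad sets of size $k$. By \eqref{subsets} and Markov's inequality, the event $W_k\geq(\eta B/2)^k/k!$ has probability at most $3^{-k}$. We fix an outcome for which none of these events, $k\geq1$, occurs.

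Suppose that the conclusion fails for some admissible $Q$. Put
\[
I=\{i:\ \|Q\hat u_i\|\leq\theta\delta\},\qquad q=\lceil\eta B/2\rceil,\qquad k=\rk(1-Q)+q.
\]
Then $b(I)-k+1>\eta B/2$. By \eqref{subsets}, we reach a contradiction once we show that every $F\subseteq I$ of size $k$ is bad.

Since $B\geq d\geq1$, we have $k\leq3B$, and so $q\geq\eta k/6$. The projection $\Pi$ onto the kernel of $(1-Q)\hat U_F$ has rank at least $q$. Thus it has a principal submatrix $\Pi_2\geq c$, indexed by a set $F_2$ of size $l\geq ck$. Let $F_1=F\setminus F_2$. Let $Z$ be the matrix formed by the columns of $\Pi$ indexed by $F_2$, multiplied on the right by $\Pi_2^{-1}$. Then $Z^*Z=\Pi_2^{-1}$, so $\|Z\|\leq c^{-1/2}$. The rows of $Z$ indexed by $F_2$ form the identity. If $Z_1$ denotes the remaining rows, then
\[
\hat U_{F_2}+\hat U_{F_1}Z_1=\hat U_FZ=Q\hat U_FZ.
\]
The projection $Q$ itself satisfies the first condition above. For any $Q'$ that satisfies it, the last identity gives
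\[
\|Q'\hat U_{F_2}\|_2\leq2c^{-1/2}\theta\delta\sqrt k\leq\eps\delta\sqrt l.
\]
So $F$ is bad.
\end{proof}

\begin{proof}[Proof of Lemma \ref{points2}]
The constants are those of \eqref{constants}. Write $S=S_J$, $K=1+\kappa$ and $\la=\|S\|$, and let $x$ be a unit eigenvector of $S$ for $\la$. By \eqref{donors} we have $\la>K$. Note also that $K^{-1/2}\leq1-28\eta$.

\medskip
\textbf{Step 1: consequences of a violation.} We say that a $d\times k$ matrix $X$ is \emph{$(\mu,\zeta)$-small on $J'\subseteq J$} if
\[
V_{J'}^*X=N+V_{J'}^*Z\qquad\text{with}\qquad\|N\|_1\leq(1+7\eta)\sqrt{\mu k},\quad\|Z\|_2\leq\zeta\sqrt k.
\]
These matrices form a symmetric convex set, which grows when $J'$ shrinks.

Suppose that $\|\hat u_i-u_i\|\leq2\delta$, and that both inequalities of the lemma fail for some $P,P',I'$ satisfying its hypotheses. We call this a \emph{violation} of weight $\mu=b(I')$; necessarily $\mu>0$. Put $J'=\{j\in J:\ \|Pu_j\|\leq D\delta\}$. Then
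\begin{equation}\label{deleted}
b(J\setminus J')\leq2\mu/D^2\leq\eta^2\mu/12,
\end{equation}
and
\[
\|V_{J'}^*P\|_2\leq\delta\sqrt{(1+9\eta)\mu},\qquad\|V_{J'}^*P'\|_2\leq(\eta/D)\sqrt\mu.
\]
For $F\subseteq I'$ of size $k\geq1$, decompose
\[
\hat U_F=P\hat U_F+P'(1-P)\hat U_F+(1-P')\hat U_F.
\]
After multiplication by $\delta^{-1}V_{J'}^*$, the first two terms have total trace norm at most $\big((1+\eta)\sqrt{1+9\eta}+\eta\big)\sqrt{\mu k}\leq(1+7\eta)\sqrt{\mu k}$. Therefore
\begin{equation}\label{issmall}
\delta^{-1}\hat U_F\ \text{ is $(\mu,\theta)$-small on $J'$ for every non-empty }F\subseteq I'.
\end{equation}

\medskip
\textbf{Step 2: a choice of signs.} Given $y\in\FF^d$ and $\xi>0$, one of the two signs has the property that
\begin{equation}\label{sign}
\|V_{J'}^*(y\pm\xi x)\|\geq\xi\sqrt{(1-2\eta)\la}\qquad\text{whenever }b(J\setminus J')\leq\eta\la.
\end{equation}
Otherwise the signs fail on sets $J_+$ and $J_-$. On their intersection $J''$, the triangle inequality gives $\|V_{J''}^*x\|^2<(1-2\eta)\la$. This is impossible, since $\|V_{J''}^*x\|^2\geq\la-b(J\setminus J'')$.

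We shall take
\[
\hat u_i=u_i+\delta g_i\pm\delta\xi x,
\]
where $g_i$ and $\xi$ are specified below and the sign is given by \eqref{sign} for $y=\delta^{-1}u_i+g_i$. Consider a violation of weight $\mu\leq\la$. By \eqref{deleted}, \eqref{sign}, and \eqref{issmall} with $k=1$, it satisfies
\begin{equation}\label{single}
\xi\sqrt{1-2\eta}\leq(1+7\eta)\sqrt{\mu/\la}+\eta/4.
\end{equation}

If $\la\geq2\alpha B$, take $g_i=0$ and $\xi=1$. Any violation has $\mu\leq\max(1,\alpha B)\leq\la/K$, so the right side of \eqref{single} is less than $1-20\eta$. Hence there is no violation, and the lemma is proved in this case.

From now on $\la<2\alpha B$. In particular
\begin{equation}\label{large}
B>1/(2\alpha),\qquad b(I)\leq2\alpha B.
\end{equation}
Take $\xi=\eta$. By \eqref{single}, every violation has weight $\mu\geq\eta^2\la/4$. The integer $k=\lceil(1-\eta)\mu\rceil$ then satisfies
\begin{equation}\label{range}
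\eta^2\la/5\leq k\leq4\alpha B,
\end{equation}
as well as $k\leq\mu+1\leq5\mu/\eta^2$.

For $F\subseteq I$ of size $k$, let $\Gamma$ be the matrix with columns $g_i$, $i\in F$. Call $F$ \emph{bad} if $\delta^{-1}U_F+\Gamma$ is $(k/(1-\eta),2\eta)$-small on some $J'$ with $b(J\setminus J')\leq\eta^2k/2$. This notion does not involve the signs. By \eqref{deleted} and \eqref{issmall}, in a violation every subset of $I'$ of size $k=\lceil(1-\eta)\mu\rceil$ is bad. Let $W_k$ be the sum of $b^F$ over the bad sets of size $k$. By \eqref{subsets}, a violation implies that
\begin{equation}\label{manybad}
W_k\geq\frac{(\eta\mu)^k}{k!}\geq\frac{(\eta^3k/5)^k}{k!}\qquad\text{for some $k$ as in \eqref{range}}.
\end{equation}

\medskip
\textbf{Step 3: a fixed set is rarely bad.} Let $H$ be the spectral subspace of $S$ for $(K,\infty)$, and let $\tau$ be the trace of $S$ on $H$. Then $\tau\geq\kappa B$ and $\dim H\leq\tau/K$. Put $g_i=\tau^{-1/2}S^{1/2}\gamma_i$, with $\gamma_i$ independent standard Gaussian vectors in $H$. Thus $\EE\|g_i\|^2=1$. We show that there is $c=c(\kappa)>0$ such that, for all sufficiently small $\alpha$ and every $F$ of size $k$ as in \eqref{range},
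\begin{equation}\label{rare}
\PP(F\text{ is bad})\leq3e^{-cB}.
\end{equation}

Let $\gamma$ be the matrix with columns $\gamma_i$, $i\in F$. The map $\gamma\mapsto\Gamma$ is $\sqrt{\la/\tau}$-Lipschitz for the Frobenius norm, and
\begin{equation}\label{ratio}
k\tau/\la\geq\eta^2\kappa B/5.
\end{equation}
Call $\gamma$ \emph{typical} if
\[
\|\Gamma\|_2\geq(1-\eta)\sqrt k\qquad\text{and}\qquad\|\gamma\|\leq(1-20\eta)\sqrt\tau.
\]
Each condition fails with probability at most $e^{-cB}$. For the first, \eqref{large} and \eqref{ratio} give $\EE\|\Gamma\|_2\geq\sqrt k-\sqrt{\la/\tau}\geq(1-\eta/2)\sqrt k$ when $\alpha$ is small, and concentration applies. For the second, fix a unit vector $y\in\FF^k$. Then $\EE\|\gamma y\|\leq\sqrt{\tau/K}\leq(1-28\eta)\sqrt\tau$, so $\|\gamma y\|\leq(1-21\eta)\sqrt\tau$ except with probability $e^{-24\eta^2\tau}$. Now take a union bound over an $\eta$-net of the unit sphere with at most $(3/\eta)^{2k}$ points, and recall that $k\leq4\alpha B$.

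Let $\cZ$ be the set of typical $\gamma$ for which $F$ is bad. We show that $\cZ$ is far from $-\cZ$. Suppose that $\gamma,\gamma'\in\cZ$ and $\|\Gamma+\Gamma'\|_2\leq2\eta\sqrt k$. Let $J''$ be the intersection of the two sets $J'$ that witness badness, so $b(J\setminus J'')\leq\eta^2k$. When we subtract the two small matrices, the term $\delta^{-1}U_F$ cancels. Hence $(\Gamma-\Gamma')/2$ is $(k/(1-\eta),2\eta)$-small on $J''$. Adding $(\Gamma+\Gamma')/2$, we obtain
\[
V_{J''}^*(\Gamma-Z)=N,\qquad\|N\|_1\leq(1+8\eta)k,\quad\|Z\|_2\leq3\eta\sqrt k.
\]
Put $X=\tau^{-1/2}S^{-1/2}\gamma$, with the inverse taken on $H$, and $\Delta=(S-S_{J''})X$. Then $SX=\Gamma$ and $X^*SX=\gamma^*\gamma/\tau\leq(1-20\eta)^2$. Since $0\leq S_{J''}\leq S$, we get $\|V_{J''}^*X\|\leq1-20\eta$ and
\[
\|\Delta\|_2\leq\|(S-S_{J''})^{1/2}\|_2\,\|(S-S_{J''})^{1/2}X\|\leq\eta\sqrt k.
\]
Consider the identity
\[
\re\tr\big((V_{J''}^*X)^*N\big)=\re\tr\big((\Gamma-\Delta)^*(\Gamma-Z)\big).
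\]
Its left side is at most $(1-20\eta)(1+8\eta)k\leq(1-12\eta)k$. Its right side is at least
\[
\|\Gamma\|_2^2-4\eta\sqrt k\,\|\Gamma\|_2-3\eta^2k\geq(1-6\eta)k.
\]
This contradiction shows that $\cZ$ and $-\cZ$ are at distance at least $2\eta\sqrt{k\tau/\la}$. The two sets have the same probability, so concentration gives $\PP(\cZ)\leq\exp(-\eta^2k\tau/(2\la))$. In view of \eqref{ratio}, this proves \eqref{rare}.

\medskip
\textbf{Step 4: conclusion.} Condition each $g_i$ on the event $\|g_i\|\leq1+\eta$, which has probability at least $\eta$ by Markov's inequality. This ensures that $\|\hat u_i-u_i\|\leq(1+2\eta)\delta$, and it multiplies the bound \eqref{rare} by at most $\eta^{-k}$. Since $b(I)\leq B$, it follows from \eqref{subsets} that $\EE W_k\leq3e^{-cB}(B/\eta)^k/k!$. By \eqref{manybad}, the probability that there is a violation is at most
\[
\sum_{1\leq k\leq4\alpha B}3\Big(\frac{5B}{\eta^4k}\Big)^ke^{-cB}\leq12\,\alpha B\exp\Big(4\alpha B\log\frac5{4\alpha\eta^4}-cB\Big).
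\]
If $\alpha$ is small in terms of $\kappa$, this is at most $12\alpha Be^{-cB/2}\leq24\alpha/c<1$. Hence some outcome has no violation.
\end{proof}

\end{document}
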